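\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\mx}{\mathrm{max}}
\newcommand{\PiS}{\Pi_{\mathrm S}}
\newcommand{\Pith}{\Pi_{\mathrm{thr}}}
\allowdisplaybreaks

\title{\bf Finite-Sample Safety and Minimax Regret under Regression Discontinuity Designs with Many Cutoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changing the cutoffs of a multi-cutoff regression discontinuity design requires extrapolation. The existing safety guarantee allows a welfare loss as large as the error in estimating one cross-group difference at one cutoff. Under H\"older conditions, we construct a policy that loses no welfare with probability $1-\delta$, at every sample size $n$. With $Q$ groups, $\gamma$-smooth differences and a policy class of VC dimension $\nu$, the statistical part of its oracle gap has leading term $[\{\nu+\log(1/\delta)\}/n]^{\gamma/(2\gamma+1)}$. This can be polynomially smaller than the best possible error for a single difference. The same policy attains the sharp worst-case welfare, with leading error $\{Q\log(Q/\delta)/n\}^{\gamma/(2\gamma+1)}$. We prove minimax lower bounds that match both terms, and we determine how smooth the nuisance functions must be.
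\end{abstract}

\section{Introduction}

Many programs assign treatment by comparing a score with a cutoff that differs across regions or cohorts. In such a regression discontinuity (RD) design, a group that is treated at a given score carries information about a group that is not. \citet{zbi}, henceforth ZBI, use this fact to learn new cutoffs. They bound the welfare $V$ of each policy under a Lipschitz restriction on cross-group differences and maximize the estimated lower bound. For a fixed number $Q$ of groups, their Theorem~1 shows that the learned policy $\hat\pi_{\mathrm{ZBI}}$ and the status quo $\tilde\pi$ satisfy
\begin{equation}\label{eq:zbi}
V(\tilde\pi)-V(\hat\pi_{\mathrm{ZBI}})\le O_p\big(n^{-1/2}\vee\rho_n^{-1}\big),
\end{equation}
where $\rho_n^{-1}$ bounds the estimation error of each cross-group difference at a cutoff. Their Theorem~2 bounds the gap to the oracle policy by the same quantity plus the width of the identified set. ZBI regard $\rho_n^{-1}$ as generally unavoidable. Their criterion uses one reference group at each score, and they leave open how to optimize the sharp bound, which uses all of them.

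We strengthen these results in four ways, under H\"older conditions that allow $Q$ to grow with $n$.

First, the loss in \eqref{eq:zbi} becomes zero. Our policy satisfies $V(\hat\pi)\ge V(\tilde\pi)$ with probability $1-\delta$, for every $n$ and uniformly over the model. This costs nothing in the leading rates of regret.

Second, the statistical part of the oracle gap can be of smaller order than $\rho_n^{-1}$. If the differences have smoothness $\gamma$, a single one cannot be estimated more accurately than $(Q/n)^{\gamma/(2\gamma+1)}$. Our leading term has the VC dimension of the policy class in place of $Q$. For example, with $\gamma=2$, $Q\approx\sqrt n$, Lipschitz nuisance functions and the depth-2 trees used by ZBI, it is $n^{-2/5}$ rather than $n^{-1/5}$. The gain comes from averaging over reference groups and letting the boundary errors cancel, uniformly over policies.

Third, the same policy attains the sharp bound, with leading error $(Q\log Q/n)^{\gamma/(2\gamma+1)}$ at a fixed confidence level. Both rates are minimax optimal. The slower one is necessary even for choosing between two policies, so sharpness has a statistical price that is polynomial in $Q$.

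Fourth, we need less smoothness of the nuisance functions. For fixed $Q$, it suffices that the H\"older exponents of the group probabilities and the outcome regressions sum to more than $\gamma/(2\gamma+1)$. This threshold cannot be lowered.

We also give an asymptotic improvement of \eqref{eq:zbi} under ZBI's own hypotheses, without H\"older conditions.

\paragraph{Related Work.}
The model and the sharp bound are due to ZBI, who build on \citet{cattaneo} and \citet{benmichael}. \citet{yata} and \citet{qiu} study the choice between two eligibility rules in discontinuity designs. Averaging boundary estimates over many cutoffs appears in \citet{bertanha}, who estimates one average effect when effects are common to all subpopulations and smooth in the cutoff. Here the effects of different groups may be unrelated, and the average must be controlled over a policy class.

Deploying a policy only when a lower confidence bound is positive is a standard device \citep{thomas,cho,clrs}. Bounds defined by a maximum are studied by \citet{clr}, \citet{dadamo} and \citet{semenova}, and \citet{ji} exploit the fact that an estimated maximizer still gives a valid bound. The product form of the bias of projection estimators is familiar from \citet{newey}. The smoothness threshold and the exponent in Theorem~\ref{thm:rough} are those that \citet{kbrw} found for a conditional treatment effect. We adapt their construction to welfare regret and to a positive score density, using a clustering argument like that of \citet{shen}. To our knowledge, the two rates in $(n,Q,\nu,\delta)$ and their separation are new.

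\paragraph{Organization of the paper.}
Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:pop} introduces two welfare bounds. Section~\ref{sec:learn} defines the learned policy. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:end} discusses their limits. Proofs are in the appendix.

\section{Problem setup and notation}\label{sec:setup}

\subsection{The design}

We observe $n$ i.i.d.\ copies of $(X,G,Y)$, with $n$ even. The running variable $X\in[0,1]$ has density $f$. The group label $G\in\{1,\dots,Q\}$, $Q\ge2$, has conditional probabilities $e_g(x)=\Pr(G=g\mid X=x)$. The known cutoffs are $c_1<\dots<c_Q$, and the baseline policy is $\tilde\pi(x,g)=\one(x\ge c_g)$. The potential outcomes $Y(0),Y(1)$ are integrable, and $Y=Y(\tilde\pi(X,G))$. Write
\[
m(w,x,g)=\E[Y(w)\mid X=x,G=g],\qquad m_g(x)=\E[Y\mid X=x,G=g].
\]

\subsection{Policies}

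A policy is a measurable map $\pi(x,g)\in\{0,1\}$, with value $V(\pi)=\E[Y(\pi(X,G))]$. Let $S=[c_1,c_Q)$, and let $\PiS$ be the set of policies that equal $\tilde\pi$ for $x\notin S$. We fix a class $\Pi$ with $\tilde\pi\in\Pi\subseteq\PiS$, and assume as usual that suprema over it are measurable. Its VC dimension is $\nu<\infty$. The largest VC dimension of a section $\{\pi(\cdot,g):\pi\in\Pi\}$ is $\bar\nu$. Sections of a shattered set are shattered, so $\nu\le Q\bar\nu$.

The class $\Pith$ of all group-specific thresholds in $[c_1,c_Q]$ has $\nu=Q$ and $\bar\nu=1$. For a common shift of all cutoffs, or for ZBI's depth-2 trees in the features $(x-c_g,c_g)$, $\nu$ is bounded by an absolute constant.

\section{Robust optimization with many reference groups}\label{sec:pop}

The identifying restriction is Assumption~2 of ZBI, together with their boundary condition.

\begin{assumption}[Lipschitz differences]\label{as:lip}
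Let $g\ne k$ and $w=\one(k<g)$. The function $m_g-m_k$ has a limit $a_{gk}$ at $c_g$, from the right if $w=1$ and from the left if $w=0$. For a known $\lambda_{gk}\ge0$ and all $x$ strictly between $c_k$ and $c_g$,
\[
|m(w,x,g)-m_k(x)-a_{gk}|\le\lambda_{gk}|x-c_g|.
\]
\end{assumption}

Let $D_\pi=|\pi-\tilde\pi|$, and let $\tau(x,g)=m(1-\tilde\pi(x,g),x,g)-m_g(x)$ be the gain from reversing the baseline assignment. Then $V(\pi)-V(\tilde\pi)=\E[(D_\pi\tau)(X,G)]$. For $x\in S$, the set of reference groups $R(x,g)=\{k:\tilde\pi(x,k)\ne\tilde\pi(x,g)\}$ is nonempty. For $k\in R(x,g)$, put
\[
\tau_k(x,g)=m_k(x)-m_g(x)+a_{gk}-\lambda_{gk}|x-c_g|.
\]
Apart from the finitely many cutoff points, the inequality in Assumption~\ref{as:lip} says exactly that
\begin{equation}\label{eq:sandwich}
\tau_k(x,g)\le\tau(x,g)\le\tau_k(x,g)+2\lambda_{gk}|x-c_g|,\qquad k\in R(x,g).
\end{equation}

We combine the references in two ways. With $\omega_{gk}(x)=\one\{k\in R(x,g)\}/|R(x,g)|$ on $S$, and zero elsewhere, define
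\[
\tau_\av=\sum_k\omega_{gk}\tau_k,\qquad \tau_\mx=\max_{k\in R(x,g)}\tau_k,\qquad
U_\bullet(\pi)=\E[(D_\pi\tau_\bullet)(X,G)],\quad\bullet\in\{\av,\mx\}.
\]
Let $B(\pi)=\E[D_\pi(X,G)\,|X-c_G|\sum_k\omega_{Gk}(X)\lambda_{Gk}]$. Integrating \eqref{eq:sandwich} gives
\begin{equation}\label{eq:order}
U_\av(\pi)\le U_\mx(\pi)\le V(\pi)-V(\tilde\pi)\le U_\av(\pi)+2B(\pi).
\end{equation}
Replacing $\tau$ by $\tau_\mx$ preserves \eqref{eq:sandwich} and the law of the data. Hence $U_\mx$ is the sharp lower bound on the welfare gain, as ZBI observe in their Remark~2. Their own criterion, which we call $U_{\mathrm{near}}$, uses the $k\in R(x,g)$ whose cutoff is nearest to $x$. It is at most $U_\mx$, and may be above or below $U_\av$.

\section{Learning policies from data}\label{sec:learn}

\subsection{Estimating the two bounds}

Split the sample into two halves. Partition $[0,1]$ into cells $[jb,(j+1)b)$ of width $b$, closing the last one. Let $\bar Y_g(x)$ be the mean outcome of the first-half units of group $g$ in the cell containing $x$, or zero if there are none.

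Fix a bounded kernel $K$ on $[0,1]$ with $\int K=1$ and $\int u^jK(u)\,du=0$ for the integers $1\le j<\gamma$, where $\gamma$ is the smoothness in Assumption~\ref{as:smooth} below. Define
\[
T^w_hF(x)=\int_0^1K(u)\,F\big(x+(2w-1)(b+hu)\big)\,du,\qquad
\hat d^{\,w}_{gk}=T_h^w(\bar Y_g-\bar Y_k).
\]
The shift by $b$ keeps the smoother out of the cell in which treatment changes. We estimate $a_{gk}$ by $\hat a_{gk}=\hat d^{\,w}_{gk}(c_g)$ with $w=\one(k<g)$.

For $x\in S$, let $w=1-\tilde\pi(x,g)$. Let $o=1$ if $w=1$ and $o=Q$ if $w=0$, so that $o\in R(x,g)$. Set
\begin{align*}
\hat\tau_\av(x,g)&=\sum_k\omega_{gk}(x)\big\{\bar Y_k(x)-\bar Y_g(x)+\hat a_{gk}-\lambda_{gk}|x-c_g|\big\},\\
\hat\tau_\mx(x,g)&=\bar Y_o(x)-\bar Y_g(x)+\max_{k\in R(x,g)}\big\{\hat d^{\,w}_{ko}(x)+\hat a_{gk}-\lambda_{gk}|x-c_g|\big\},
\end{align*}
with bandwidths $h=h_\av$ and $h=h_\mx$, respectively. Only differences between equally treated groups enter the maximum, so the regressions themselves may be rough. Let $\hat U_\bullet(\pi)$ be the mean of $(D_\pi\hat\tau_\bullet)(X_i,G_i)$ over the second half of the sample.

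\subsection{Choosing the policy}

With margins $C_1r_\av$ and $C_1r_\mx$ specified below, define
\begin{equation}\label{eq:rule}
\hat L(\pi)=\max\big\{\hat U_\av(\pi)-C_1r_\av,\ \hat U_\mx(\pi)-C_1r_\mx\big\}.
\end{equation}
This takes finitely many values on $\Pi$. Let $\hat\pi$ be a maximizer if the maximum is positive, and let $\hat\pi=\tilde\pi$ otherwise.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Assumptions for estimation}

Fix $A\ge5$, $\gamma>0$ and $\alpha,\beta\in[0,1]$. Put $\gamma_0=\lceil\gamma\rceil-1$. Let $\mathcal H^\gamma(A)$ be the set of functions whose derivatives of orders $1,\dots,\gamma_0$ are bounded by $A$ and whose $\gamma_0$-th derivative is $(\gamma-\gamma_0)$-H\"older with constant $A$.

\begin{assumption}[Boundedness and overlap]\label{as:bd}
We have $|Y|\le1$ and $\lambda_{gk}\le A$. The functions $f$ and $Qe_g$ take values in $[1/A,A]$. The cutoffs lie in $[1/A,1-1/A]$ and satisfy $c_{g+1}-c_g\le A/Q$.
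\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
(a) For $k<g$, the difference $m_g-m_k$ belongs to $\mathcal H^\gamma(A)$ on $[0,c_k)$ and on $[c_g,1]$.
(b) $Q|e_g(x)-e_g(x')|\le A|x-x'|^\alpha$ for all $x,x'$, and $|m_g(x)-m_g(x')|\le A|x-x'|^\beta$ whenever $\tilde\pi(x,g)=\tilde\pi(x',g)$.
(c) If $\alpha>0$, each $\pi(\cdot,g)$ with $\pi\in\Pi$ changes value at most $A$ times.
\end{assumption}

For fixed $Q$, the condition on the gaps holds once $A\ge Q$. Part~(c) covers thresholds and trees of fixed depth. Any other class of finite VC dimension is covered by taking $\alpha=0$. The density $f$ need not be smooth.

Let $0<\delta\le1/8$ and $\sigma=\min(\alpha+\beta,\gamma,1)$. We choose
\[
\frac1b=1\vee\Big\lfloor\frac{n}{16A^2Q\log(n/\delta)}\Big\rfloor,\qquad
h_\av=\Big\{\frac{\nu+\log(1/\delta)}{n}\Big\}^{\frac1{2\gamma+1}},\qquad
h_\mx=\Big\{\frac{Q\log(Q/\delta)}{n}\Big\}^{\frac1{2\gamma+1}},
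\]
and
\begin{equation}\label{eq:rates}
r_\av=h_\av^\gamma+b^\sigma+b\log Q,\qquad
r_\mx=h_\mx^\gamma+\sqrt{Q\bar\nu/n}+b^\sigma.
\end{equation}
If $b+h_\bullet>1/A$, we set $\hat U_\bullet\equiv0$. The constant $C_1$ in \eqref{eq:rule} is that of Lemma~\ref{lem:unif}. It depends only on $A$, $\gamma$ and the kernel.

\subsection{Performance relative to the baseline policy}

\begin{theorem}[Finite-sample safety]\label{thm:safe}
Under Assumptions~\ref{as:lip}--\ref{as:smooth}, for all $n$, $Q$ and $\Pi$, with probability at least $1-\delta$,
\[
V(\hat\pi)\ge V(\tilde\pi).
\]
\end{theorem}

Always keeping the status quo is also safe, so this theorem should be read together with the next.

\subsection{Performance relative to the maximin and oracle policies}

\begin{theorem}[Regret]\label{thm:regret}
On the event of Theorem~\ref{thm:safe},
\begin{equation}\label{eq:main}
V(\hat\pi)-V(\tilde\pi)\ge\max\Big\{\sup_\Pi U_\av-2C_1r_\av,\ \sup_\Pi U_\mx-2C_1r_\mx\Big\}.
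\end{equation}
Consequently, for every $\pi^*\in\Pi$, and in particular for the oracle policy,
\begin{equation}\label{eq:oracle}
V(\pi^*)-V(\hat\pi)\le2B(\pi^*)+2C_1\min(r_\av,r_\mx).
\end{equation}
\end{theorem}

The term $2B(\pi^*)$ is at most $2\E[\max_{g\ne k}\lambda_{gk}|X-c_g|]$, the population version of the width term in ZBI's Theorem~2. The second term of \eqref{eq:oracle} replaces their $n^{-1/2}\vee\rho_n^{-1}$.

The terms in $b\lesssim Q\log(n/\delta)/n$ are remainders in a wide range of cases. Fix $\delta$. If $\alpha+\beta>\gamma/(2\gamma+1)$ and $Q\le n^{1-\iota}$ for some $\iota>0$, they are $o\{(Q/n)^{\gamma/(2\gamma+1)}\}$. If $\sigma=1$ and $Q\le\sqrt n$, they are $o(n^{-\gamma/(2\gamma+1)})$, so that
\[
r_\av\asymp\{(1+\nu)/n\}^{\gamma/(2\gamma+1)}
\]
whatever the number of groups. By contrast, in the setting of Theorem~\ref{thm:lower} below, the minimax error for the single quantity $a_{Q1}$ is at least of order $(Q/n)^{\gamma/(2\gamma+1)}$ (Appendix~\ref{app:lower}).

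\subsection{Lower bounds}

Fix the cutoffs and the constants, and let $\mathcal P$ be the set of laws that satisfy Assumptions~\ref{as:lip}--\ref{as:smooth}. Let $\mathfrak R_\bullet(\Pi)$ be the infimum of the $r\ge0$ for which some rule $\hat\pi'$ with values in $\PiS$ satisfies
\[
\inf_{P\in\mathcal P}P^n\Big\{V(\hat\pi')-V(\tilde\pi)\ge\sup_\Pi U_\bullet-r\Big\}\ge1-\delta.
\]
The rule need not be safe, and it may leave $\Pi$. Theorem~\ref{thm:regret} gives $\mathfrak R_\bullet(\Pi)\le2C_1r_\bullet$.

\begin{theorem}[Optimality of both rates]\label{thm:lower}
Let $\gamma\ge1$, $\lambda_{gk}=\lambda\in(0,1/4]$ and $q=\lfloor Q/2\rfloor$. There is $c_*>0$, depending only on $(A,\gamma,\lambda)$, with the following properties.
\begin{enumerate}
\item[(a)] Let the cutoffs satisfy Assumption~\ref{as:bd} and $c_{q+1}-c_1\ge1/A$. For each integer $1\le\nu\le Q$ with $h_\av\le1$, some class $\Pi\subseteq\Pith$ of VC dimension at most $\nu$ has $\mathfrak R_\av(\Pi)\ge c_*h_\av^\gamma$.
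\item[(b)] If $h_\mx\le1$, there are cutoffs as in (a) and a class $\Pi\subseteq\Pith$ of two policies with $\mathfrak R_\mx(\Pi)\ge c_*h_\mx^\gamma$.
\end{enumerate}
\end{theorem}

Since $\mathfrak R_\bullet$ increases with $\Pi$, both bounds apply to $\Pith$, with $\nu=Q$. When the remainders are negligible, the worst case over cutoffs therefore satisfies
\[
\mathfrak R_\av(\Pith)\asymp\Big\{\frac{Q+\log(1/\delta)}n\Big\}^{\frac\gamma{2\gamma+1}},\qquad
\mathfrak R_\mx(\Pith)\asymp\Big\{\frac{Q\log(Q/\delta)}n\Big\}^{\frac\gamma{2\gamma+1}},
\]
and one safe rule attains both.

For fixed $Q$, $\Pi$ and $\delta$, Theorem~\ref{thm:regret} gives the rate $n^{-\gamma/(2\gamma+1)}$ when $\alpha+\beta>\gamma/(2\gamma+1)$. At equality it loses a logarithmic factor. Below this threshold every rule is polynomially slower.

\begin{theorem}[Necessary nuisance smoothness]\label{thm:rough}
Let $Q=2$, $(c_1,c_2)=(1/4,1/2)$, $\lambda_{gk}=\lambda\in[0,1/4]$ and $\gamma>0$. If $0<s=\alpha+\beta<\gamma/(2\gamma+1)$, then for some $c_*>0$ and all large $n$,
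\[
\mathfrak R_\av(\Pith)=\mathfrak R_\mx(\Pith)\ge c_*\,n^{-2/(2+1/\gamma+1/s)}\gg n^{-\gamma/(2\gamma+1)}.
\]
\end{theorem}

For comparison, ZBI require the product of the two nuisance errors to be $o_p(n^{-1/2})$. At the usual rates $n^{-\alpha/(2\alpha+1)}$ and $n^{-\beta/(2\beta+1)}$ this means $\alpha\beta>1/4$, which forces $\alpha+\beta>1$.

\subsection{A guarantee under high-level conditions}

Finally, we drop Assumptions~\ref{as:bd} and~\ref{as:smooth} and return to the hypotheses of ZBI's Theorem~1. The law of the data, $Q$ and $\Pi$ are fixed. Assumption~\ref{as:lip} holds, outcomes are bounded, and each $e_g$ is bounded away from zero on $S$. On each of a fixed number of folds, there are uniformly bounded cross-fitted estimates $\hat m_k$ of $m_k$ and $\hat r_{gk}$ of $e_g/e_k$. They are $L^2$-consistent, and the product of their errors is $o_p(n^{-1/2})$. There are also estimates $\check a_{gk}=a_{gk}+O_p(\rho_n^{-1})$, where $\rho_n\to\infty$.

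Let $s_n=n^{-1/2}\vee\rho_n^{-1}$, and let $\zeta_n=o_p(1)$ be the largest $L^2$ error of the $\hat m_k$.

\begin{proposition}\label{prop:bb}
Under these hypotheses, let $z_n\to0$ with $z_n/s_n\to\infty$. The rule $\check\pi$ of Appendix~\ref{app:bb}, run with threshold $z_n$, satisfies $\Pr\{V(\check\pi)\ge V(\tilde\pi)\}\to1$ and
\[
V(\check\pi)-V(\tilde\pi)\ge\max\Big\{\sup_\Pi U_{\mathrm{near}}-O_p(s_n),\ \sup_\Pi U_\mx-O_p(s_n+\zeta_n)\Big\}.
\]
\end{proposition}

Thus the loss in \eqref{eq:zbi} disappears, the rate against ZBI's criterion is unchanged, and the sharp bound is attained in the limit. If $\rho_n$ grows polynomially, one can take $z_n=1/\log n$. Unlike Theorems~\ref{thm:safe} and~\ref{thm:regret}, this statement is not uniform in the law.

\section{Concluding remarks}\label{sec:end}

For the averaged bound, the cost of extrapolating from many cutoffs depends on the complexity of the policy class. For the sharp bound, it depends on the number of groups, however simple the class. One rule achieves both guarantees and is safe in finite samples.

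The results have limits. The margins require the smoothness class to be known, and $C_1$ is conservative. We have not studied numerical performance. We do not claim that the remainders in \eqref{eq:rates} are optimal, and Theorem~\ref{thm:lower}(b) uses a least favorable design in which half of the cutoffs are close together. As in ZBI, the constants $\lambda_{gk}$ are taken as given.

\begin{thebibliography}{99}
\bibitem[Ben-Michael et al.(2021)]{benmichael} Ben-Michael, E., D.~J. Greiner, K. Imai and Z. Jiang (2021). Safe policy learning through extrapolation: Application to pre-trial risk assessment. arXiv:2109.11679.
\bibitem[Bertanha(2020)]{bertanha} Bertanha, M. (2020). Regression discontinuity design with many thresholds. \emph{Journal of Econometrics} 218.
\bibitem[Cattaneo et al.(2021)]{cattaneo} Cattaneo, M.~D., L. Keele, R. Titiunik and G. Vazquez-Bare (2021). Extrapolating treatment effects in multi-cutoff regression discontinuity designs. \emph{Journal of the American Statistical Association} 116.
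\bibitem[Chernozhukov et al.(2013)]{clr} Chernozhukov, V., S. Lee and A.~M. Rosen (2013). Intersection bounds: Estimation and inference. \emph{Econometrica} 81.
\bibitem[Chernozhukov et al.(2025)]{clrs} Chernozhukov, V., S. Lee, A.~M. Rosen and L. Sun (2025). Policy learning with confidence. arXiv:2502.10653.
\bibitem[Cho et al.(2024)]{cho} Cho, B.~M., A.-R. Pop, K. Gan, S. Corbett-Davies, I. Nir, A. Evnine and N. Kallus (2024). CSPI-MT: Calibrated safe policy improvement with multiple testing for threshold policies. arXiv:2408.12004.
\bibitem[D'Adamo(2021)]{dadamo} D'Adamo, R. (2021). Orthogonal policy learning under ambiguity. arXiv:2111.10904.
\bibitem[Ji et al.(2023)]{ji} Ji, W., L. Lei and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\bibitem[Kennedy et al.(2024)]{kbrw} Kennedy, E.~H., S. Balakrishnan, J.~M. Robins and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics} 52.
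\bibitem[Newey and Robins(2018)]{newey} Newey, W.~K. and J.~M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem[Qiu and Stoye(2026)]{qiu} Qiu, C. and J. Stoye (2026). Statistical decisions and partial identification: With application to boundary discontinuity design. arXiv:2601.17648.
\bibitem[Semenova(2023)]{semenova} Semenova, V. (2023). Debiased machine learning of aggregated intersection bounds and other causal parameters. arXiv:2303.00982.
\bibitem[Shen et al.(2020)]{shen} Shen, Y., C. Gao, D. Witten and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics} 48.
\bibitem[Thomas et al.(2015)]{thomas} Thomas, P., G. Theocharous and M. Ghavamzadeh (2015). High confidence policy improvement. \emph{International Conference on Machine Learning}.
\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
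\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Yata(2021)]{yata} Yata, K. (2021). Optimal decision rules under partial identification. arXiv:2111.04926.
\bibitem[Zhang, Ben-Michael and Imai(2022)]{zbi} Zhang, Y., E. Ben-Michael and K. Imai (2022). Safe policy learning under regression discontinuity designs with multiple cutoffs. arXiv:2208.13323, version of November 2026.
\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large Supplementary Appendix\end{center}

\section{Proofs and Derivations}

Throughout, $t=\log(1/\delta)$ and $p_g=fe_g$. In the first two subsections, $A^{-2}\le Qp_g\le A^2$, and $C$ denotes constants that depend only on $A$, $\gamma$ and $K$. We call $Z$ sub-Gaussian with proxy $s^2$ if $\E e^{uZ}\le e^{u^2s^2/2}$ for all real $u$.

We use two standard facts about a class $\mathcal D$ of indicator functions that contains $0$ and has VC dimension $\nu$.
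\begin{enumerate}
\item[(F1)] Let $\mu$ be a finite measure with total mass $|\mu|$. Suppose that $Z(0)=0$ and that $Z(D)-Z(D')$ is sub-Gaussian with proxy $\int(D-D')^2d\mu$. Then $\sup_{\mathcal D}|Z|\le C\sqrt{|\mu|(\nu+u)}$ with probability at least $1-2e^{-u}$.
\item[(F2)] If $|F|\le1$, the empirical means of $DF$ over $N$ i.i.d.\ points are uniformly within $C\sqrt{(\nu+u)/N}$ of their expectations, with probability at least $1-2e^{-u}$.
\end{enumerate}
Fact (F1) is Dudley's tail bound combined with the bound $(2/\epsilon)^{C\nu}$ on $L^2$ covering numbers \citep[Theorems~8.1.6 and~8.3.18]{vershynin}. Fact (F2) follows by symmetrization and the bounded differences inequality. The class $\{D_\pi:\pi\in\Pi\}$ has the same VC dimension as $\Pi$.

\subsection{Definitions and lemmas for the cell means}

Assume here that $b+h\le1/A$. For $x$ in a cell $I$, let $\bar m_g(x)=\E[Y\mid X\in I,G=g]$ and $\xi_g=\bar Y_g-\bar m_g$. Let $N_{gI}$ count the first-half units of group $g$ in $I$. Let $\mathcal E$ be the event that $N_{gI}\ge nb/(4A^2Q)$ for all $g$ and $I$.

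\begin{lemma}[Noise]\label{lem:noise}
We have $\Pr(\mathcal E^c)\le\delta/8$. Condition on the cell and group labels of the first half. On $\mathcal E$, for fixed functions $\phi_k$, the sum $\sum_k\int\phi_k\xi_k\,dx$ is sub-Gaussian with proxy $4A^2(Q/n)\sum_k\|\phi_k\|_2^2$.
\end{lemma}

\begin{proof}
Each $N_{gI}$ is binomial with mean at least $nb/(2A^2Q)\ge8\log(n/\delta)$. By Chernoff's bound, it falls below half its mean with probability at most $\delta/n$. There are $Q/b\le n/8$ such counts.

Given the labels, the outcomes are independent, lie in $[-1,1]$ and have means $\bar m_g$. Hoeffding's lemma gives the proxy $\sum_{k,I}(\int_I\phi_k)^2/N_{kI}$. Now use $(\int_I\phi_k)^2\le b\int_I\phi_k^2$.
\end{proof}

Let $d^w_{gk}$ be $m_g-m_k$ on the region where both groups receive $w$, extended continuously to its closure. Thus $a_{gk}=d^w_{gk}(c_g)$ for $w=\one(k<g)$.

\begin{lemma}[Bias]\label{lem:bias}
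(i) For $x\in[c_1,c_Q]$ in the domain of $d^w_{gk}$,
\[
|T^w_h(\bar m_g-\bar m_k)(x)-d^w_{gk}(x)|\le C(h^\gamma+b^\sigma).
\]
(ii) For all $g,k$ and every bounded $\phi\ge0$ with total variation $\mathrm{TV}(\phi)$,
\[
Q\Big|\int p_g\,\phi\,(\bar m_k-m_k)\Big|\le C\big[b^{\alpha+\beta}\|\phi\|_1+b\{\|\phi\|_\infty+\mathrm{TV}(\phi)\}\big].
\]
If $\alpha=0$, the term $\mathrm{TV}(\phi)$ can be omitted.
\end{lemma}

\begin{proof}
Let $I$ be a cell with $c_k\notin I$. Let $q_g$ be the density of $X$ given $X\in I$ and $G=g$. Its ratio to the density of $X$ given $X\in I$ is within $A^2b^\alpha$ of one, so $\|q_g-q_k\|_1\le2A^2b^\alpha$. For any $x_0\in I$,
\begin{equation}\label{eq:product}
\Big|\bar m_k(x_0)-\int_Iq_gm_k\Big|=\Big|\int_I(q_k-q_g)\{m_k-m_k(x_0)\}\Big|\le2A^3b^{\alpha+\beta}.
\end{equation}

(i) Because of the shift by $b$, every cell used by the smoother lies in the region where both groups receive $w$. At a point $y$ of such a cell, \eqref{eq:product} gives
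\[
\bar m_g(y)-\bar m_k(y)=\int_Iq_gd^w_{gk}+O(b^{\alpha+\beta})=d^w_{gk}(y)+O(b^\sigma).
\]
A Taylor expansion about $x'=x+(2w-1)b$ gives $T^w_hd^w_{gk}(x)=d^w_{gk}(x')+O(h^\gamma)$. Finally, $d^w_{gk}(x')=d^w_{gk}(x)+O(b^{\gamma\wedge1})$.

(ii) The cell containing $c_k$ contributes at most $Cb\|\phi\|_\infty$. On any other cell, write $\phi=\inf_I\phi+(\phi-\inf_I\phi)$. By \eqref{eq:product}, the first part contributes at most $Cb^{\alpha+\beta}\int_I\phi$. The second contributes at most $Cb$ times the oscillation of $\phi$ on $I$. Sum over the cells. If $\alpha=0$, use instead the pointwise bound $|\bar m_k-m_k|\le Ab^\beta$ on these cells.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:safe} and~\ref{thm:regret}}

\begin{lemma}[Uniform error]\label{lem:unif}
There is $C_1$ such that, with probability at least $1-\delta$, $\sup_\Pi|\hat U_\bullet-U_\bullet|\le C_1r_\bullet$ for both $\bullet=\av$ and $\bullet=\mx$.
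\end{lemma}

\begin{proof}
We have $|\tau_\bullet|\le C$. If $b+h_\bullet>1/A$, then $r_\bullet\ge1/C$ and the claim for that criterion is trivial. So assume $b+h_\bullet\le1/A$. Write $h$ for the bandwidth under discussion, and note that $|\hat\tau_\bullet|\le C$.

\emph{Step 1: the second half.} Let $\bar U_\bullet(\pi)=\sum_g\int_Sp_gD_\pi\hat\tau_\bullet\,dx$. Condition on the first half and apply (F2). Except with probability $\delta/8$ for each criterion,
\[
\sup_\Pi|\hat U_\bullet-\bar U_\bullet|\le C\sqrt{(\nu+t)/n}\le Cr_\bullet.
\]
For $\bullet=\mx$ we used $\nu\le Q\bar\nu$. It remains to compare $\bar U_\bullet$ with $U_\bullet$. We work on $\mathcal E$, conditionally on the labels.

\emph{Step 2: bias of the average.} In $\bar U_\av$, write $\bar Y_k=\bar m_k+\xi_k$, and consider first the part with $\xi=0$. The boundary terms have error at most $C(h^\gamma+b^\sigma)$ by Lemma~\ref{lem:bias}(i).

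For the other terms, apply Lemma~\ref{lem:bias}(ii) to $D_\pi(\cdot,g)$ and to each $D_\pi(\cdot,g)\omega_{gk}$. The $L^1$ norms of the latter functions sum over $k$ to at most one. The weight $\omega_{gk}$ vanishes outside the interval between $c_k$ and $c_g$ and is monotone on it. Its maximum is $1/k$ if $k<g$ and $1/(Q-k+1)$ if $k>g$. Hence the supremum norms sum to at most $C\log Q$. If $\alpha>0$, so do the total variations, by Assumption~\ref{as:smooth}(c). Summing over $g$, the bias is at most $C(h^\gamma+b^\sigma+b\log Q)$, uniformly in $\pi$.

\emph{Step 3: noise of the average.} The part that is linear in $\xi$ is
\begin{equation}\label{eq:Z}
\sum_g\int_Sp_g(x)D_\pi(x,g)\sum_k\omega_{gk}(x)\big\{\xi_k(x)-\xi_g(x)+T^w_h\xi_g(c_g)-T^w_h\xi_k(c_g)\big\}\,dx,
\end{equation}
where $w=\one(k<g)$. We first bound how heavily each reference is used. Let $\ell_k(x)=\sum_g\omega_{gk}(x)$ and $\bar\ell_k=\int_S\ell_k$. For $x\in[c_j,c_{j+1})$, $\ell_k(x)$ equals $(Q-j)/j$ if $k\le j$ and $j/(Q-j)$ if $k>j$. In particular,
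\[
\ell_k(x)\le L(x):=Q/\min(j,Q-j).
\]
The gaps are at most $A/Q$, so $\bar\ell_k\le A\log(eQ/k)+A\log\{eQ/(Q-k+1)\}$. Since $\int_0^1\log^2(e/u)\,du<\infty$,
\begin{equation}\label{eq:load}
\frac1Q\sum_k\bar\ell_k^{\,2}\le C.
\end{equation}
Let $S_0=\{x\in S:L(x)\le h^{-\gamma}\}$. The bound on the gaps also gives
\begin{equation}\label{eq:edge}
|S\setminus S_0|\le2Ah^\gamma,\qquad \int_{S_0}L\le2A\log(eh^{-\gamma})\le C/h.
\end{equation}
The expression in braces in \eqref{eq:Z} is bounded, so $S\setminus S_0$ contributes at most $Ch^\gamma$. Let $Z(\pi)$ be the contribution of $S_0$.

Fix $\pi,\pi'$, and let $\Delta_g=|D_\pi(\cdot,g)-D_{\pi'}(\cdot,g)|\one_{S_0}$. Then $Z(\pi)-Z(\pi')=\sum_k\int\phi_k\xi_k$, where $\phi_k=\sum_{i=1}^4\phi_k^{(i)}$ collects the four terms in braces. The kernel of $T_h^w$ has $L^2$ norm at most $Ch^{-1/2}$. Using $p_g\le C/Q$, $\sum_k\omega_{gk}=1$ and the Cauchy--Schwarz inequality,
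\begin{align*}
\sum_k\|\phi_k^{(1)}\|_2^2&\le\frac C{Q^2}\sum_k\int\Big(\sum_g\Delta_g\omega_{gk}\Big)^2\le\frac C{Q^2}\sum_g\int\Delta_g^2L,\\
\sum_k\big(\|\phi_k^{(2)}\|_2^2+\|\phi_k^{(3)}\|_2^2\big)&\le\frac C{Q^2h}\sum_g\int\Delta_g^2,\\
\sum_k\|\phi_k^{(4)}\|_2^2&\le\frac C{Q^2h}\sum_k\Big(\sum_g\int\Delta_g\omega_{gk}\Big)^2\le\frac C{Q^2h}\sum_g\int\Delta_g^2\sum_k\omega_{gk}\bar\ell_k.
\end{align*}
By Lemma~\ref{lem:noise}, $Z$ satisfies the hypothesis of (F1) with the measure
\[
\mu(dx,g)=\frac C{nQ}\Big\{L(x)+\frac1h+\frac1h\sum_k\omega_{gk}(x)\bar\ell_k\Big\}\one_{S_0}(x)\,dx.
\]
By \eqref{eq:load} and \eqref{eq:edge}, its mass is at most $C/(nh)$. So, except with probability $\delta/8$,
\[
\sup_\Pi|Z|\le C\sqrt{(\nu+t)/(nh)}=Ch_\av^\gamma.
\]

\emph{Step 4: the maximum.} We have
\[
\tau_\mx(x,g)=m_o(x)-m_g(x)+\max_{k\in R(x,g)}\{d^w_{ko}(x)+a_{gk}-\lambda_{gk}|x-c_g|\}.
\]
Consider first the terms outside the maximum. Lemma~\ref{lem:bias}(ii), applied on each side of $c_g$, bounds their total bias by $Cb^\sigma$. For each $g$, their noise is $\int p_gD_\pi(\xi_o-\xi_g)$. By Lemma~\ref{lem:noise}, it satisfies (F1) with $\mu(dx)=C\,dx/(nQ)$ and VC dimension $\bar\nu$. Take a union bound over $g$ and sum. Except with probability $\delta/8$, the total noise is uniformly at most
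\[
C\sqrt{Q\{\bar\nu+\log(Q/\delta)\}/n}\le Cr_\mx.
\]

Next let $M(x)=\max_{k,w}|T_h^w\xi_k(x)|$ for $x\in[c_1,c_Q]$. By Lemma~\ref{lem:bias}(i), the estimated and true maxima differ by at most $C(h^\gamma+b^\sigma)+2M(x)+2M(c_g)$. This bound does not involve $\pi$. Its random part integrates to at most $4\int M\,d\mu_1$, for a fixed measure $\mu_1$ of mass at most one.

By Lemma~\ref{lem:noise}, each of the $2Q$ variables in $M(x)$ is sub-Gaussian with proxy $CQ/(nh)$. So for some $s^2=CQ/(nh)$, we have $\E\exp\{M(x)^2/s^2\}\le4Q$ for every $x$. By Jensen's inequality, the same bound holds with $\int M\,d\mu_1$ in place of $M(x)$. By Markov's inequality, except with probability $\delta/8$,
\[
\int M\,d\mu_1\le s\sqrt{\log(32Q/\delta)}\le Ch_\mx^\gamma.
\]
Including $\mathcal E^c$, we have excluded six events, each of probability at most $\delta/8$.
\end{proof}

On the event of Lemma~\ref{lem:unif}, \eqref{eq:order} gives, for all $\pi\in\Pi$ and both criteria,
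\[
U_\bullet(\pi)-2C_1r_\bullet\le\hat L(\pi)\le U_\mx(\pi)\le V(\pi)-V(\tilde\pi).
\]
By the definition of $\hat\pi$, it follows that $V(\hat\pi)-V(\tilde\pi)\ge\max\{0,\max_\Pi\hat L\}$. This proves Theorem~\ref{thm:safe} and \eqref{eq:main}. Combining \eqref{eq:main} with \eqref{eq:order} at $\pi^*$ gives \eqref{eq:oracle}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{A family of laws.}
Let $v_1,\dots,v_Q\in\mathcal H^\gamma(1)$ be $\lambda$-Lipschitz and bounded by $1/8$. Let $X$ and $G$ be independent and uniform. Let outcomes take the values $\pm1$, with
\[
m_g(x)=-\lambda(c_g-x)\quad(x<c_g),\qquad m_g(x)=v_g(x)\quad(x\ge c_g).
\]
Substituting in the definition of $\tau_k$ gives, for $k\in R(x,g)$,
\begin{equation}\label{eq:family}
\tau_k(x,g)=\begin{cases}v_g(c_g)+v_k(x)-v_k(c_g),&x<c_g,\\-v_g(x),&x\ge c_g.\end{cases}
\end{equation}
Two such bounds differ by at most $2\lambda|x-c_g|$. So \eqref{eq:sandwich} holds if we define the unobserved means on $S$ by $\tau=\tau_\mx$. These means lie in $[-1,1]$, and the resulting law $P_v$ belongs to $\mathcal P$. For one observation,
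\begin{equation}\label{eq:kl}
\mathrm{KL}(P_v,P_{v'})\le\chi^2(P_v,P_{v'})\le\frac2Q\sum_g\int_{c_g}^1(v_g-v'_g)^2.
\end{equation}

Fix two smooth functions with values in $[0,1]$. The function $\psi$ is nonincreasing, equals one on $(-\infty,0]$ and vanishes on $[1,\infty)$. The function $\varphi$ equals one on $[0,1]$ and vanishes outside $(-1,2)$. Put $\varphi_h(x)=\varphi\{(x-1/2)/h\}$ and $H=\{q+1,\dots,Q\}$.

We take $h=\eta h_\bullet$ and $\epsilon=\eta h^\gamma$, where $\eta>0$ is small in terms of $(A,\gamma,\lambda)$. Since $\gamma\ge1$, all the $v_g$ below then meet the requirements above. We call $\sup_\Pi U_\bullet-\{V(\pi)-V(\tilde\pi)\}$ the shortfall of $\pi$.

\paragraph{Part (a).}
Let $N=\lceil\nu/2\rceil\le|H|$. Choose disjoint blocks $H_1,\dots,H_N\subseteq H$, each of size $\lfloor|H|/N\rfloor\ge Q/(4N)$. For $\theta\in\{0,1\}^N$, let
\[
v_g(x)=\epsilon\big[1-2\theta_j\psi\{(x-c_g)/h\}\big]\qquad(g\in H_j),
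\]
and let $v_g=0$ for the other groups. Let $\pi_\theta$ lower to $c_1$ the cutoffs of the blocks with $\theta_j=0$. The class $\Pi=\{\pi_\theta\}$ contains $\tilde\pi$ and has VC dimension at most $N\le\nu$.

Each $v_k$ is nondecreasing, and $v_1=0$. By \eqref{eq:family}, $\tau(x,g)=v_g(c_g)$ for $x<c_g$, and $\tau(x,g)\le\epsilon\one(x\le c_g+h)$ for $x\ge c_g$. If $x<c_g$ and $R(x,g)$ meets $H$, then $|R(x,g)|\ge Q/2$. Hence, for $x<c_g$,
\[
\tau-\tau_\av\le\frac{4\epsilon}Q\sum_{k\in H}\one(c_k\le x\le c_k+h),
\]
and the right side has integral at most $4\epsilon h$.

The set $E_j=\{(x,g):g\in H_j,\ c_1\le x<c_g\}$ has probability at least $1/(4AN)$. For $\pi\in\PiS$, let $y_j$ be the fraction of $E_j$ that $\pi$ leaves untreated, and let $\hat\theta_j$ be $y_j$ rounded to $\{0,1\}$. The shortfall of $\pi$ is at least
\[
\epsilon\sum_j\Pr(E_j)|y_j-\theta_j|-5\epsilon h\ge\frac{\epsilon}{8AN}\|\hat\theta-\theta\|_1-5\epsilon h.
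\]
For small $\eta$, this is at least $\epsilon/(128A)$ whenever $\|\hat\theta-\theta\|_1\ge N/8$. We show that, for any rule, the latter event has probability greater than $\delta$ under some $\theta$. Note that $n\epsilon^2h\le\eta(\nu+t)$. The testing inequalities below are in \citet[Chapter~2]{tsybakov}.

Suppose $\nu\ge t$. By \eqref{eq:kl}, the sample laws for neighboring $\theta$ have divergence at most $8n\epsilon^2h/N\le1/2$, and so total variation distance at most $1/2$. Assouad's lemma gives $\E\|\hat\theta-\theta\|_1\ge N/4$ for some $\theta$. The event then has probability at least $1/7>\delta$.

Suppose $\nu<t$. The sample laws for $(0,\dots,0)$ and $(1,\dots,1)$ have divergence at most $8n\epsilon^2h\le t/4$. Any test between two laws has a maximal error probability of at least $e^{-\mathrm{KL}}/4$. So under one of them, $\|\hat\theta-\theta\|_1\ge N/2$ with probability at least $\delta^{1/4}/4>\delta$.

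\paragraph{Part (b).}
Take $c_g=1/4+(g-1)/(4q)$ for $g\le q+1$, and $c_g=1/2+(g-q-1)h/Q$ for $g>q+1$. These cutoffs satisfy the conditions of (a). Let $\Pi=\{\tilde\pi,\pi_1\}$, where $\pi_1$ lowers the cutoffs in $H$ to $5/16$.

Under $P_0$, let $v_g=-\epsilon\one(g\in H)$. For $1\le k\le q'=\lceil q/4\rceil$, let $P_k$ differ from $P_0$ in that $v_k=-2\epsilon\varphi_h$. Note that $c_k\le5/16$ and $q'\ge Q/12$.

Discard the pairs $(x,g)$ with $x\in S$ for which either $x>1/2-h$, or $g\le q$ and $c_g>1/2-h$. They have probability at most $4h$, and $|\tau|\le C\epsilon$ everywhere. On the remaining pairs, \eqref{eq:family} gives $\tau=0$ for $g\le q$. For $g\in H$, it gives $\tau=-\epsilon$ under $P_0$. Under $P_k$, it gives $\tau=\epsilon$ if $x\ge c_k$ and $\tau=-\epsilon$ otherwise.

Let $y(\pi)=\Pr\{G\in H,\ X<1/2,\ \pi(X,G)=1\}$. The shortfall of $\pi$ is at least $\epsilon y(\pi)-C\epsilon h$ under $P_0$, and at least $\epsilon\{3/32-y(\pi)\}-C\epsilon h$ under $P_k$. Suppose that some rule has shortfall at most $\epsilon/32$ with probability $1-\delta$ under all these laws. For small $\eta$, the event $F=\{y(\hat\pi')\ge3/64\}$ then satisfies $P_0^n(F)\le\delta$ and $P_k^n(F)\ge1-\delta$ for every $k$.

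Let $\mathcal L_k=dP_k^n/dP_0^n$ be the likelihood ratio of the observed sample. Different alternatives change the observed law in different groups, so $\E_0[\mathcal L_k\mathcal L_{k'}]=1$ for $k\ne k'$. By \eqref{eq:kl}, $\E_0\mathcal L_k^2\le\exp(24n\epsilon^2h/Q)\le(Q/\delta)^{1/4}$. The Cauchy--Schwarz inequality gives
\[
(1-\delta)^2\le\delta\,\E_0\Big(\frac1{q'}\sum_k\mathcal L_k\Big)^2\le\delta+\frac{\delta(Q/\delta)^{1/4}}{q'}\le\delta+12^{1/4}\delta^{3/4}<0.6.
\]
This is impossible for $\delta\le1/8$.\qed

\paragraph{A single boundary difference.}
For $Q\le n$, take $h=\eta(Q/n)^{1/(2\gamma+1)}$ and $\epsilon=\eta h^\gamma$. Let $v_Q=\pm\epsilon\psi\{(x-c_Q)/h\}$, and let the other $v_g$ vanish. Then $a_{Q1}=\pm\epsilon$, and by \eqref{eq:kl} the two sample laws have divergence at most $1/2$. Under one of them, any estimator of $a_{Q1}$ errs by at least $\epsilon$ with probability at least $1/4$. This proves the claim made after Theorem~\ref{thm:regret}.

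\subsection{Proof of Theorem~\ref{thm:rough}}

With two groups there is one reference, so $U_\av=U_\mx$. Put
\[
\varrho=n^{-2/(2+1/\gamma+1/s)},\quad h=\varrho^{1/\gamma},\quad l=\varrho^{1/s},\quad
\epsilon_1=\eta l^\alpha,\quad\epsilon_2=\eta l^\beta,\quad\epsilon=\epsilon_1\epsilon_2=\eta^2\varrho.
\]
The condition on $s$ gives $l\le h$ and $nl\to0$. With independent uniform signs $\chi_j$, $j\in\mathbb Z$, define
\[
u(x)=\sum_j\chi_j\cos\{\tfrac\pi2(x/l-j)\}\one(|x/l-j|<1).
\]
This process is symmetric, bounded by $\sqrt2$ and $(C/l)$-Lipschitz. It satisfies $\E u(x)^2=1$ for every $x$.

Let $X$ be uniform, let outcomes be $\pm1$, and write $z=2g-3$ and $m^0_g(x)=-\lambda(c_g-x)_+$. For $\theta=\pm1$, set
\[
e_g=\tfrac12(1+\epsilon_1zu),\qquad m_g=m_g^0+\theta\varphi_h\cdot(\epsilon z-\epsilon_2u),\qquad\tau=\tau_\mx.
\]
A function bounded by $Cl^\beta$ with Lipschitz constant $Cl^{\beta-1}$ is $\beta$-H\"older with constant $2C$, and likewise for $\alpha$. Also, $m_2-m_1$ is constant on $[0,c_1)$ and equals $2\theta\epsilon\varphi_h$ on $[c_2,1]$. So these laws belong to $\mathcal P$ for small $\eta$ and large $n$.

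On $S$ we find $\tau(x,1)=2\theta\epsilon\varphi_h(x)$ and $\tau(x,2)=2\theta\epsilon\{1-\varphi_h(x)\}$. Given a policy, guess $\theta=1$ if it treats group~2 on at least half of $S$ in Lebesgue measure, and guess $\theta=-1$ otherwise. Since $e_2\ge1/4$, a wrong guess implies a shortfall of at least $\epsilon/16-C\epsilon h$. It therefore suffices to show that the two mixtures over $\chi$ of the sample laws are within $1/2$ in total variation. The guess is then wrong with probability at least $1/4>\delta$ under some law.

Given $X=x$ and $\chi$, the likelihood ratio of $(G,Y)=(g,y)$ with respect to the law with $\eta=0$ is
\begin{equation}\label{eq:lr}
(1+\epsilon_1zu)\{1+\theta y'(\epsilon z-\epsilon_2u)\}
=1+\epsilon_1zu-\theta y'\epsilon_2(1-\epsilon_1^2)u+\theta y'\epsilon z(1-u^2),
\end{equation}
where $y'=y\varphi_h(x)/\{1+ym_g^0(x)\}$ is bounded. For small $\eta$, this ratio is at least $1/2$.

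Condition on all the scores. Split them into clusters, defined as maximal runs with consecutive gaps below $2l$. Different clusters involve disjoint sets of signs, so both mixtures factor over clusters. The two factors agree for a cluster that misses the support of $\varphi_h$. They also agree for a single point, because \eqref{eq:lr} has mean one.

For a cluster of size $k\ge2$, expand the product of the expressions \eqref{eq:lr} and average over $\chi$. Only the terms that are odd in $\theta$ differ between the mixtures. Any such term that uses the last summand has a factor $\epsilon$. Any other uses the third summand an odd number of times. By the symmetry of $u$, its mean is zero unless it also uses the second summand, and then it has a factor $\epsilon_1\epsilon_2=\epsilon$. So the averaged ratios differ by at most $C^k\epsilon$, and both are at least $2^{-k}$. The squared Hellinger distance for the cluster is therefore at most $C^k\epsilon^2$.

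By counting increasing $k$-tuples of scores, the expected number of clusters of size $k$ that meet the support of $\varphi_h$ is at most $3khn^k(2l)^{k-1}$. Squared Hellinger distance is subadditive over products. Since $nl\to0$, its value for the two mixtures is at most
\[
\sum_{k\ge2}C^k\epsilon^2\cdot3khn^k(2l)^{k-1}\le C\epsilon^2n^2hl=C\eta^4
\]
for large $n$. Taking $\eta$ small completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:bb}}\label{app:bb}

A selector is a map $\kappa(x,g)\in R(x,g)$, which may depend on the fold. Let $\check U_\kappa(\pi)$ be the sample mean of ZBI's cross-fitted score with reference $k=\kappa(X,g)$, namely
\[
\sum_gD_\pi(X,g)\Big[\one(G=g)\{\hat m_k(X)-Y+\check a_{gk}-\lambda_{gk}|X-c_g|\}+\one(G=k)\hat r_{gk}(X)\{Y-\hat m_k(X)\}\Big].
\]
Let $U_\kappa(\pi)$ be the average over folds, weighted by their sizes, of $\sum_g\int p_gD_\pi\tau_{\kappa(x,g)}\,dx$. Then $U_\kappa\le U_\mx$.

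We use two selectors. The first is the nearest reference. The second is $\kappa_{\check a}$, where for an array $a'$ the selector $\kappa_{a'}(x,g)$ is the smallest maximizer of $\hat m_k(x)+a'_{gk}-\lambda_{gk}|x-c_g|$ over $R(x,g)$. Maximize $\check U_\kappa(\pi)$ over $\Pi$ and the two selectors. Let $\check\pi$ be the maximizing policy if the maximum exceeds $z_n$, and $\tilde\pi$ otherwise.

We claim that, for both selectors,
\begin{equation}\label{eq:bb}
\sup_\Pi|\check U_\kappa-U_\kappa|=O_p(s_n).
\end{equation}
Replacing $\check a$ by $a$ in the score, with the selector unchanged, costs $O_p(\rho_n^{-1})$. Now condition on the training data of a fold. Each set $\{x:\kappa_{a'}(x,g)=k\}$ is a Boolean combination of boundedly many intervals and level sets of fixed functions. As $(\pi,a')$ varies, the indicators $D_\pi(x,g)\one\{\kappa_{a'}(x,g)=k\}$ therefore form a class whose VC dimension is bounded in terms of $(\bar\nu,Q)$. By (F2), the fold mean of the score is within $O_p(n^{-1/2})$ of its conditional expectation, uniformly in $(\pi,a')$. The same holds for the nearest reference.

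That expectation differs from $\sum_g\int p_gD_\pi\tau_\kappa$ by
\[
\sum_{g,k}\int p_k\,D_\pi(x,g)\one\{\kappa(x,g)=k\}\,(\hat r_{gk}-e_g/e_k)(m_k-\hat m_k)\,dx.
\]
By the Cauchy--Schwarz inequality, this is uniformly $o_p(n^{-1/2})$. This proves \eqref{eq:bb}.

For the second selector, $\tau_\kappa\ge\tau_\mx-2\max_k|\hat m_k-m_k|-2\max_{g,k}|\check a_{gk}-a_{gk}|$. Hence $U_\kappa\ge U_\mx-O_p(s_n+\zeta_n)$, uniformly over $\Pi$.

There are two cases. If $\sup_\Pi U_\mx=0$, the empirical maximum is at most $O_p(s_n)$. Then $\check\pi=\tilde\pi$ with probability tending to one, and all the claims hold. If $\sup_\Pi U_\mx>0$, the empirical maximum converges in probability to this positive number, so the maximizer is returned with probability tending to one. By \eqref{eq:bb} and \eqref{eq:order}, its welfare gain is at least $\max_\kappa\sup_\Pi U_\kappa-O_p(s_n)$. This gives both regret bounds, and it shows that the gain is positive with probability tending to one.\qed

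\end{document}
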